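\documentclass[12pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\sm}{\setminus}
\newcommand{\ax}[1]{\ensuremath{P#1\frac{1}{2}}}

\begin{document}

\parskip=.075in

\title[Choice and Lexicographic Expected Utility]{The Exact Nonconstructive Content of Generalized Subjective Lexicographic Expected Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much of the axiom of choice is needed to satisfy the axioms of Cruz Sanchez \cite{CS} for lexicographic expected utility on a $\sigma$-algebra of events. In set theory with dependent choice (ZF+DC), the axioms, with two misprints corrected, hold on some state space if and only if there is a finitely additive probability on all sets of integers that vanishes on finite sets, or a well-orderable set of reals of positive outer measure. The second alternative is equivalent to satisfiability with countably additive beliefs. Either one yields a set without the Baire property. Hence, if ZF is consistent, ZF+DC cannot prove that the representation theorem has a single instance. The lower bound survives the removal of the lexicographic axioms, and of continuity at every event except the whole state space. Relative to an inaccessible cardinal, neither alternative implies the other.
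\end{abstract}

\maketitle

\section{Introduction}

A player in a dynamic game must know what to do after events that she did not expect. Lexicographic expected utility gives her a hierarchy of beliefs for this purpose, each used when the earlier ones are silent. With finitely many states, as in Blume, Brandenburger and Dekel \cite{BBD}, examples are easy to write down. With a view to infinite games and to finance, Cruz Sanchez \cite{CS} carries the theory to Savage's framework. His decision maker has a preference $\succsim_A$ for each event $A$ of a $\sigma$-algebra, and eight axioms deliver a Generalized Subjective Lexicographic Expected Utility (GSLEU) representation, with a probability and an attitude toward risk at each level. No example satisfying the axioms is given there. An application needs one, and one would hope for something as concrete as Lebesgue measure is for Savage's own axioms.

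We show that this hope cannot be met, and we identify the obstacle exactly. We work in ZF+DC, that is, set theory with the axiom of choice weakened to countably many successive choices. This theory suffices for ordinary measure theory and for Savage's theorem. Consider two statements:
\begin{itemize}
\item[(M)] some finitely additive probability on all subsets of $\N$ vanishes on the finite sets;
\item[(W)] some set of reals of positive outer measure can be well-ordered.
\end{itemize}
Our main result, Theorem \ref{main}, is that in ZF+DC
\[
\text{the GSLEU axioms are satisfiable}\iff \text{(M) or (W)}.
\]
The state space, the $\sigma$-algebra and the outcomes are unrestricted. Each of (M) and (W) produces a set of reals without the Baire property. So, provided ZF is consistent, it is consistent with ZF+DC that no decision maker obeys the axioms.

One might blame the two axioms that impose the lexicographic order, which \cite{CS} hopes to derive from other assumptions, or the demand that continuity hold even after an unexpected event. Removing them changes nothing. The same equivalence holds if continuity is imposed on $\succsim_S$ alone, where $S$ is the state space. It also holds if we ask only for a $\sigma$-algebra carrying a convex-valued probability and a qualitative probability under which every nonempty event is more likely than the empty one.

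The lower bound rests on a dichotomy. If the top belief is not countably additive, (M) follows at once. If it is, repeated halving produces disjoint nonempty events indexed by a non null set of reals, and the decision maker ranks these by likelihood. Either this ranking well-orders the index set, which gives (W), or there is an infinite sequence of the events, each at least as likely as the one before. In the second case we have only qualitative information, and Theorem \ref{lottery} extracts from it a measure as in (M).

The matching example starts from any convex-valued probability on a well-orderable set. It places uncountably many copies of that probability at each node of a tree, and the copies become the levels of the hierarchy. Ordinally equivalent utility indices can be assigned to the levels at will.

Countable additivity separates the two alternatives: beliefs can all be countably additive exactly when (W) holds. If, in addition, every infinite play of a game with two moves is to be a possible event, the exact requirement is a well-ordering of all the reals.

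\subsection{Related Literature}

Our question is modeled on that of Zame \cite{Zame} and Lauwers \cite{Lauwers}, who show that equitable and efficient orderings of infinite utility streams entail nonconstructive sets. The closest result on beliefs is due to Pruss \cite{Pruss}, who derives the Banach--Tarski paradox from regular probability comparisons. These results concern a prescribed domain and give implications in one direction. Here the domain may be designed to avoid any particular paradox, and we obtain an equivalence.

That countable additivity makes a hierarchy of conditional probabilities well-ordered is known from Spohn \cite{Spohn} and Armstrong \cite{Armstrong}. Halpern \cite[Example 2.3]{Halpern} builds a lexicographic system from Lebesgue measure and a well-ordering of the unit interval. Its lower levels are point masses, which the axioms of \cite{CS} exclude. The counting method in the proof of Theorem \ref{lottery} descends from Savage \cite{Savage}, who assumes a fineness condition that we have to do without.

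On the set-theoretic side, the conflict between (M) and the Baire property is due to Solovay and Pincus (see \cite{Pincus,PS}). For (W) we use a translation argument of Rothberger \cite{Rothberger}. The consistency results rest on the models of Solovay \cite{Solovay}, Shelah \cite{Shelah}, and Di Prisco and Todorcevic \cite{DT}. To separate (W) from (M) we add random reals to Solovay's model and average a name for a measure, a device borrowed from \cite{Solovay71}.
\medskip

Section \ref{setting} recalls the axioms, Section \ref{results} gives the results, and Section \ref{conclusion} concludes. Appendix \ref{proofs} has the remaining decision-theoretic proofs, and Appendix \ref{sets} the set-theoretic ones.

\section{Setting and Axioms}\label{setting}

Unless we say otherwise, all arguments take place in ZF+DC. The principle DC says that if each element of a nonempty set is related to some element, then there is an infinite sequence in which each term is related to the next. It implies that countable unions of countable sets are countable. We identify the reals with $2^{\N}$, and $\lambda$ is the fair coin measure there. The first uncountable ordinal is $\omega_1$.

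As in \cite{CS}, $S$ is a set of states, $\Sigma$ is a $\sigma$-algebra of subsets of $S$, and $O$ is a set of outcomes. Acts are measurable maps from $S$ to $O$ with finite range, and outcomes are identified with constant acts. The primitives are weak orders $\succsim$ and $\succsim_A$, $A\in\Sigma$, on acts.

\begin{notation}
The act $fAg$ coincides with $f$ on $A$ and with $g$ elsewhere.
\end{notation}

\begin{definition}[null event, class]
An event $B\subseteq A$ is null at $A$ if $\succsim_{A\sm B}$ and $\succsim_A$ coincide. Two nonempty events are in the same class if neither is null at their union.
\end{definition}

The first five axioms adapt Savage's qualitative postulates to informed preferences.\footnote{In \cite{CS} the first part of \ax2 is printed as an equivalence, and \ax4 is printed with weak preferences between the prizes. We follow the accompanying text and Savage. Read literally, the former fails for bets on two complementary nonempty events, and the latter makes all events equally likely.}

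\begin{axiom}[\ax1]
For all acts $f,g,h$, $f\succsim_A g$ iff $fAh\succsim_A gAh$.
\end{axiom}

\begin{axiom}[\ax2]
If $B\subseteq A$, $f\succsim_B g$ and $f\succsim_{A\sm B}g$, then $f\succsim_A g$. If also $f\succ_B g$ and $B$ is non null at $A$, then $f\succ_A g$.
\end{axiom}

\begin{axiom}[\ax3]
For $A\neq\emptyset$, $\succsim_A$ and $\succsim_S$ rank outcomes alike.
\end{axiom}

\begin{axiom}[\ax4]
For events $B,C\subseteq A$ and outcomes $x\succ_S x'$ and $y\succ_S y'$, if $xBx'\succsim_A xCx'$ then $yBy'\succsim_A yCy'$.
\end{axiom}

\begin{axiom}[\ax5]
There are outcomes $o^+\succ_S o^-$.
\end{axiom}

The next two supply top events for the classes and make $\succsim$ lexicographic.

\begin{axiom}[$SE$]
There is a family $\mathcal{E}$ of nonempty events such that (i) an event that is null at every member of $\mathcal{E}$ containing it is null at every event containing it, and (ii) if $E\in\mathcal{E}$ and $E\subseteq A$, then $\succsim_A$ coincides with $\succsim_{A\sm E}$ or with $\succsim_E$.
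\end{axiom}

\begin{axiom}[\ax0]
$f\succsim g$ iff, for each $E\in\mathcal{E}$ with $g\succ_E f$, there is $E'\in\mathcal{E}$ with $E'\supseteq E$ and $f\succ_{E'}g$.
\end{axiom}

The last is continuity, imposed at each nonempty event $A$.

\begin{axiom}[\ax6]
If $f\succ_A g$ and $x$ is an outcome, there is a finite partition of $A$ into events $A_i$ with $f\succ_A xA_ig$ and $xA_if\succ_A g$ for all $i$.
\end{axiom}

Probabilities are finitely additive unless stated otherwise. A probability $P$ is \emph{convex-valued} if, for each event $A$ and $r\in[0,1]$, some event $B\subseteq A$ has $P(B)=rP(A)$. A probability as in (M) is called \emph{diffuse}.

\begin{definition}[qualitative probability]
A qualitative probability on an algebra of subsets of $\Omega$ is a weak order $\geq$ such that $\Omega>\emptyset$, $B\geq\emptyset$ for all $B$, and
\[
B\geq C\iff B\cup D\geq C\cup D\qquad\text{whenever } D\cap(B\cup C)=\emptyset.
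\]
It is regular if $B>\emptyset$ for every nonempty $B$.
\end{definition}

\begin{notation}
The bet on $B$ is $b_B=o^+Bo^-$. For events $B,C\subseteq A$, $B\geq_A C$ means $b_B\succsim_A b_C$.
\end{notation}

Under \ax1 to \ax5, $\geq_A$ is a qualitative probability for $A\neq\emptyset$ (Lemma \ref{qual}). If \ax6 holds at $A$, then whenever $B>_AC$ there is a finite partition $(A_i)$ of $A$ with $B>_AC\cup A_i$ for all $i$. By Savage's theorem \cite[Theorem 14.2]{Fishburn}, a qualitative probability on a $\sigma$-algebra with this property is represented by a unique probability, and that probability is convex-valued. We call it $P_A$. The proof of the theorem selects only sequences of events and of finite partitions, so it is valid in ZF+DC.

\begin{definition}[model]
A model is a system of primitives that satisfies all eight axioms. It is countably additive if every $P_A$ is. It accommodates a set $Z$ if there is a family $(A_z)_{z\in Z}$ of pairwise disjoint nonempty events.
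\end{definition}

For instance, a model in which each play of a game is a possible event accommodates the set of plays.

\section{Results}\label{results}

Our first result concerns a lottery with countably many tickets. A qualitative probability need not be representable by a measure, even on a finite set \cite{KPS}. Nevertheless, a qualitative lottery of the following kind exists only if a numerical one does. The proof is in Appendix \ref{proofs}.

\begin{theorem}\label{lottery}
Statement (M) holds if and only if there is a qualitative probability on all subsets of $\N$ with $\{0\}\leq\{1\}\leq\{2\}\leq\cdots$.
\end{theorem}

The second result is the example. It is also proved in Appendix \ref{proofs}.

\begin{theorem}\label{example}
Let $Q$ be a convex-valued probability on a $\sigma$-algebra $\mathcal{A}$ of subsets of a well-orderable set $X$. There are a measurable space $(S,\Sigma)$ and a well-ordered set $J$, with $|S|=|J|=\max(\aleph_1,|X|)$, such that the following holds. For any nonconstant functions $u_j:O\to\mathbb{R}$, $j\in J$, that rank $O$ alike, there is a model on $(S,\Sigma)$ whose classes are indexed by $J$ and in which class $j$ has utility index $u_j$.

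The model is countably additive if and only if $Q$ is. It accommodates $\{x\in X:\{x\}\in\mathcal{A}\}$. Moreover, $\Sigma$ carries a regular qualitative probability.
\end{theorem}

These two theorems give the two directions of the main result.

\begin{theorem}[Existence Result]\label{main}
In ZF+DC, the following are equivalent.
\begin{itemize}
\item[(a)] There is a model.
\item[(b)] Some family $(\succsim_A)_{A\in\Sigma}$ satisfies \ax1 to \ax5, and satisfies \ax6 at $A=S$.
\item[(c)] Some $\sigma$-algebra of sets carries both a convex-valued probability and a regular qualitative probability.
\item[(d)] Some $\sigma$-algebra of subsets of a well-orderable set carries a convex-valued probability.
\item[(e)] (M) or (W) holds.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{example} shows that (d) implies (a) and (c), and (a) plainly implies (b).

Suppose (b) or (c) holds. In either case one $\sigma$-algebra carries a convex-valued probability $P$ and a family satisfying \ax1 to \ax5. Under (b), take $P=P_S$. Under (c), take $O=\{o^+,o^-\}$, so that every act is a bet, and let $b_B\succsim_A b_C$ mean $B\cap A\geq C\cap A$. Then \ax2 follows from Lemma \ref{add}, \ax3 follows from regularity, and the other three axioms are immediate.

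If $P$ is not countably additive, Lemma \ref{top}(i) gives (M). If it is, Lemma \ref{top}(ii) gives disjoint nonempty events indexed by a set $Z\subseteq 2^{\N}$ of outer measure one. By Lemma \ref{rank}, either (M) holds or $Z$ is well-orderable. This proves (e).

It remains to derive (d) from (e). Suppose $\mu$ is diffuse. For $I\subseteq\N$ put
\[
d_n(I)=\frac{|I\cap\{0,\dots,n\}|}{n+1},\qquad Q(I)=\int d_n(I)\,d\mu(n).
\]
A sequence tending to zero has $\mu$-integral zero, so $Q$ is a diffuse probability. Given $I=\{i_1<i_2<\cdots\}$ and $r\in[0,1]$, let $I'=\{i_k:\lfloor rk\rfloor>\lfloor r(k-1)\rfloor\}$. Then $|d_n(I')-rd_n(I)|\leq 1/(n+1)$, so $Q(I')=rQ(I)$. Thus (d) holds on $\N$.

Suppose instead that $X\subseteq 2^{\N}$ is well-orderable and not null. Take a Borel set $H\supseteq X$ whose measure is the outer measure of $X$. A Borel set disjoint from $X$ meets $H$ in a null set. Therefore
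\[
Q(B\cap X)=\lambda(B\cap H)/\lambda(H),\qquad B\text{ Borel},
\]
is a well defined, countably additive probability on the traces of the Borel sets on $X$. It is convex-valued because $\lambda$ is.
\end{proof}

Condition (c) does not mention informed preferences. Any weak order on acts that satisfies Savage's sure thing principle, and strictly prefers a bet on any nonempty event to a sure loss, induces a regular qualitative probability. So the lower bound applies to every such preference on a $\sigma$-algebra that supports Savage's theory, however it is axiomatized.

We next attach each alternative in (e) to a kind of belief, and ask what it takes to accommodate a given set of contingencies.

\begin{theorem}[Countable additivity]\label{additive}
In ZF+DC:
\begin{itemize}
\item[(i)] a model that is not countably additive exists iff (M) holds;
\item[(ii)] a countably additive model exists iff (W) holds;
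\item[(iii)] some countably additive model accommodates $2^{\N}$ iff the reals can be well-ordered;
\item[(iv)] every set is accommodated by some countably additive model iff the axiom of choice holds.
\end{itemize}
\end{theorem}

\begin{proof}
For sufficiency in (i) and (ii), apply Theorem \ref{example} to the two probabilities $Q$ just constructed. The first is not countably additive and the second is. For sufficiency in (iii) and (iv), let $Z$ be the set to be accommodated. Let $X$ be the disjoint union of $Z$ and a copy of $2^{\N}$, let $\mathcal{A}$ consist of the sets with Borel trace on that copy, and let $Q$ be the $\lambda$-measure of the trace. Then apply Theorem \ref{example}.

Necessity in (i) is Lemma \ref{top}(i). By Lemma \ref{rank}, any set of reals accommodated by a countably additive model is well-orderable. This gives (iii) and, with Lemma \ref{top}(ii), also (ii). For (iv), take a family of nonempty sets and accommodate its union. Lemma \ref{rank} selects a nonempty finite subset of each member. This is the axiom of multiple choice, which implies the axiom of choice in ZF \cite[Theorem 9.1]{Jech}.
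\end{proof}

For a reader who accepts the axiom of choice, the same arguments give a sharp bound on size.

\begin{corollary}
In ZFC, the least number of states and the least number of classes in a countably additive model both equal the least cardinality of a non null set of reals.
\end{corollary}

\begin{proof}
A non null set $X$ is uncountable, so Theorem \ref{example} gives a countably additive model with $|X|$ states and $|X|$ classes. Conversely, a countably additive model has disjoint nonempty events $(A_z)_{z\in Z}$ with $Z$ non null, so $|S|\geq|Z|$. It suffices to show that each class contains only countably many $A_z$.

A nonempty event is non null at itself, so by $SE$(i) its class contains some $E\in\mathcal{E}$. Let $B$ belong to that class. By $SE$(ii), $\succsim_{E\cup B}$ coincides with $\succsim_E$, and by \ax2, $b_B\succ_{E\cup B}b_\emptyset$. Hence $P_E(B\cap E)>0$, which can hold for only countably many disjoint $B$.
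\end{proof}

Finally, we show that (e) is a real assumption and that neither of its halves is redundant. Both proofs are in Appendix \ref{sets}.

\begin{theorem}[Unprovability]\label{baire}
In ZF+DC, each condition of Theorem \ref{main} implies that some set of reals lacks the Baire property. If ZF is consistent, ZF+DC neither proves nor refutes that a model exists.
\end{theorem}

\begin{theorem}[Separation]\label{separation}
If ZFC with an inaccessible cardinal is consistent, then ZF+DC is consistent with each of the following.
\begin{itemize}
\item[(i)] (M) holds and (W) fails. Thus models exist, and none is countably additive.
\item[(ii)] (W) holds and (M) fails. Thus models exist, all are countably additive, and none accommodates $2^{\N}$.
\end{itemize}
\end{theorem}

\begin{remark}
The lower bound needs $\Sigma$ to be closed under countable unions. Let $S=[0,\infty)$, let the events be the finite unions of intervals $[a,b)$ with $b\leq\infty$, and let $P_n$ be Lebesgue measure on $E_n=[n,n+1)$. Lemma \ref{layers} then gives explicit preferences that satisfy the eight axioms on this algebra.
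\end{remark}

\section{Conclusion}\label{conclusion}

With the axiom of choice, the GSLEU axioms are consistent, and they allow any assignment of ordinally equivalent utility indices to the levels of our example. In ZF+DC, their satisfiability is equivalent to ``(M) or (W)''. A foundation with explicit instances cannot be reached by dropping the a priori lexicographic order or by weakening continuity at unlikely events. It has to give up something more basic, such as completeness, countable unions of events, or the relevance of every nonempty event. We have not determined the exact strength of accommodating all plays of an infinite game when beliefs are only finitely additive. By Theorem \ref{separation}(ii), and under its consistency assumption, this is strictly stronger than the existence of a model.

\appendix

\section{Proofs}\label{proofs}

We begin with a standard property of qualitative probabilities. Note that they are monotone under inclusion.

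\begin{lemma}[addition]\label{add}
If $A_1,\dots,A_k$ are disjoint and $A_i\geq B_i$ for all $i$, then $\bigcup A_i\geq\bigcup B_i$. The conclusion is strict if one of the hypotheses is.
\end{lemma}

\begin{proof}
By induction take $k=2$. Replacing $B_2$ by $B_2\sm B_1$, assume that $B_1$ and $B_2$ are disjoint. Then
\[
A_2\cup(A_1\sm B_2)\geq B_2\cup(A_1\sm B_2)=A_1\cup(B_2\sm A_1)\geq B_1\cup(B_2\sm A_1).
\]
Add $A_1\cap B_2$, which is disjoint from both ends. Each step preserves strictness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lottery}]
A diffuse probability induces a qualitative probability of the required kind. Conversely, let $\geq$ be such a qualitative probability.

Suppose $\mathcal{I}$ is an ideal of subsets of $\N$ containing the finite sets, and $A\notin\mathcal{I}$. If $A$ cannot be split into two sets outside $\mathcal{I}$, then the indicator of $\{B:A\cap B\notin\mathcal{I}\}$ is a diffuse probability, and we are done. So we may assume:
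\begin{itemize}
\item[$(*)$] for every such $\mathcal{I}$ and $A$, and every $m\geq1$, $A$ can be partitioned into $m$ sets outside $\mathcal{I}$.
\end{itemize}

\emph{Step 1: packing and covering.} Let $p_U(A)$ be the supremum of the $k$ for which there are disjoint $A_1,\dots,A_k\subseteq A$ with all $A_i\geq U$. Let $c_U(A)$ be the least number of sets $\leq U$ that cover $A$, or $\infty$ if no finite number do. Both are monotone under inclusion, $p_U$ is superadditive on disjoint sets, and $c_U$ is subadditive. If $U>\emptyset$, then
\begin{equation}\label{pc}
A\leq B\ \Longrightarrow\ p_U(A)\leq c_U(B).
\end{equation}
Indeed, suppose $A$ contains $k+1$ disjoint sets $\geq U$ and $B$ is covered by $k$ sets $\leq U$. Append $\emptyset$ to the cover. Lemma \ref{add} gives $A>B$.

Call $U$ \emph{small} if $p_U(\N)=\infty$, and \emph{large} otherwise. The empty set is small, singletons are small by hypothesis, and any set $\leq$ a small set is small. If $V\leq U$, a union of two disjoint sets $\geq U$ is $\geq U\cup V$, so unions of two small sets are small. By \eqref{pc}, $\N$ is large. Thus the small sets form a proper ideal containing the finite sets, and every large set is $>$ every small set.

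\emph{Step 2: large sets can serve as units.} Let $U$ be large. For each $m\geq1$,
\begin{equation}\label{unit}
\text{some large }V\subseteq U\text{ has }p_V(U)\geq m.
\end{equation}
To see this, split $U$ into $m$ large sets by $(*)$ and take the least likely one. Also $c_U(\N)<\infty$. Otherwise, $(*)$ for the ideal $\{A:c_U(A)<\infty\}$ would split $\N$ into arbitrarily many sets $>U$, and $U$ would be small.

\emph{Step 3: the two counts nearly agree.} For large $U$ and every $A$,
\begin{equation}\label{two}
p_U(A)\leq c_U(A)\leq p_U(A)+2.
\end{equation}
The first inequality is \eqref{pc}. For the second, take a large $V$ with $p_V(U)\geq p_U(\N)$. By Step 2, $A$ can be partitioned into finitely many pieces $\leq V$. Collect the pieces in order into blocks, closing a block as soon as it is $\geq U$. This produces $k\leq p_U(A)$ blocks and a remainder $<U$. Each block without its last piece is $<U$. The union of the $k$ last pieces is $\leq U$, by Lemma \ref{add} and $k\leq p_V(U)$. Hence $c_U(A)\leq k+2$.

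\emph{Step 4: change of unit.} Let $U,V$ be large, with $r=p_V(U)>2$. By \eqref{pc} and \eqref{two}, if $B\geq U$ then $p_V(B)\geq c_V(B)-2\geq r-2$. Likewise, if $B\leq U$ then $c_V(B)\leq p_V(B)+2\leq c_V(U)+2\leq r+4$. Applying these bounds to a packing and to a covering of $A$ gives
\begin{equation}\label{change}
(r-2)\,p_U(A)\leq p_V(A)\leq(r+4)\,(p_U(A)+2).
\end{equation}

\emph{Step 5: the limit.} By \eqref{unit} and DC, choose large sets $\N=U_0\supseteq U_1\supseteq\cdots$ with $p_{U_m}(U_{m-1})\geq m$. Write $p_m$ for $p_{U_m}$. Fix $A$ and $n\geq1$, and put $a=p_n(A)$ and $t=p_n(\N)$, so that $a\leq t$ and $t\geq n$. For $m>n$ we have $p_m(U_n)\geq m$. So \eqref{change}, applied to $A$ and to $\N$, shows that all cluster points of $p_m(A)/p_m(\N)$ lie in
\[
\left[\frac{a}{t+2},\ \frac{a+2}{t}\right].
\]
This interval has length at most $4/t\leq4/n$. Since $n$ is arbitrary, $\mu(A)=\lim_m p_m(A)/p_m(\N)$ exists. For disjoint $A$ and $B$, \eqref{two} gives
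\[
p_m(A)+p_m(B)\leq p_m(A\cup B)\leq p_m(A)+p_m(B)+4,
\]
so $\mu$ is a probability. If $A$ is finite, then $p_m(A)=0$ for all $m$. Thus $\mu$ is diffuse.
\end{proof}

The next lemma appears in Appendix A of \cite{CS}. We include a proof for the axioms as stated here. By \ax1, acts that coincide on $A$ are indifferent under $\succsim_A$.

\begin{lemma}\label{qual}
Under \ax1 to \ax5, $\geq_A$ is a qualitative probability for every nonempty event $A$.
\end{lemma}

\begin{proof}
It is a weak order. By \ax1 and \ax3, $b_B\succ_B b_\emptyset$ for nonempty $B$. Hence $A>_A\emptyset$ and, by \ax2, $B\geq_A\emptyset$ for all $B\subseteq A$. Let $B,C,D\subseteq A$ with $D$ disjoint from $B\cup C$, and consider the pairs $(b_B,b_C)$ and $(b_{B\cup D},b_{C\cup D})$. The two acts of each pair coincide on $D$. If $A\sm D$ is null at $A$, then $\succsim_A$ is $\succsim_D$ and both pairs are indifferent. Otherwise, \ax2 shows that $\succsim_A$ ranks each pair as $\succsim_{A\sm D}$ does, and on $A\sm D$ the two pairs are the same.
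\end{proof}

\begin{lemma}\label{top}
Let $P$ be a probability on a $\sigma$-algebra $\Sigma$ of subsets of $S$.
\begin{itemize}
\item[(i)] If $P$ is not countably additive, then (M) holds.
\item[(ii)] If $P$ is countably additive and convex-valued, there are disjoint nonempty events $(A_z)_{z\in Z}$, where $Z\subseteq 2^{\N}$ has outer measure one.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take disjoint events $A_n$ with $d=P(\bigcup A_n)-\sum P(A_n)>0$. Then
\[
\mu(I)=\frac1d\Big(P\Big(\bigcup_{n\in I}A_n\Big)-\sum_{n\in I}P(A_n)\Big)
\]
is a diffuse probability.

(ii) Using DC, halve $S$ repeatedly. This gives events $D_t$, indexed by finite binary strings, such that $D_{t0}$ and $D_{t1}$ partition $D_t$ and $P(D_t)=2^{-|t|}$. For $z\in2^{\N}$ let $A_z=\bigcap_nD_{z|n}$, and let $Z=\{z:A_z\neq\emptyset\}$. If the cylinders determined by strings $t_0,t_1,\dots$ cover $Z$, then the events $D_{t_k}$ cover $S$. Hence $\sum_k2^{-|t_k|}\geq1$.
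\end{proof}

The following lemma is the dichotomy described in the Introduction.

\begin{lemma}[ranking disjoint events]\label{rank}
Assume \ax1 to \ax5, and let $(A_z)_{z\in Z}$ be disjoint nonempty events. Write $y\trianglerighteq z$ if $A_y\geq_{A_y\cup A_z}A_z$. Then $\trianglerighteq$ is a weak order on $Z$.

Suppose further that (M) fails, or that the preferences belong to a countably additive model. Then every nonempty subset of $Z$ has a nonempty finite set of $\trianglerighteq$-greatest elements. If also $Z\subseteq2^{\N}$, then $Z$ is well-orderable.
\end{lemma}

\begin{proof}
Completeness is clear. The bets on $A_y$ and $A_z$ coincide outside $A_y\cup A_z$, so \ax2 gives
\begin{equation}\label{up}
y\trianglerighteq z\ \Longrightarrow\ A_y\geq_DA_z\quad\text{for every event }D\supseteq A_y\cup A_z.
\end{equation}
Let $x\trianglerighteq y\trianglerighteq z$ be distinct, and put $D=A_x\cup A_y\cup A_z$. Then $A_x\geq_DA_y\geq_DA_z$. If $A_x\cup A_z$ were null at $D$, then $\succsim_D$ would be $\succsim_{A_y}$, giving $A_y>_DA_x$. So it is non null at $D$. If $x\trianglerighteq z$ failed, the strict part of \ax2 would now give $A_z>_DA_x$. This proves transitivity.

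Suppose there are distinct $z_0,z_1,\dots$ with $z_{n+1}\trianglerighteq z_n$ for all $n$. Let $D=\bigcup_nA_{z_n}$, and compare sets $I\subseteq\N$ by applying $\geq_D$ to the events $\bigcup_{n\in I}A_{z_n}$. By Lemma \ref{qual} and \eqref{up}, this is a qualitative probability with $\{0\}\leq\{1\}\leq\cdots$. So (M) holds, by Theorem \ref{lottery}. In a model, moreover, the numbers $P_D(A_{z_n})$ are nondecreasing and cannot sum to one, so $P_D$ is not countably additive. Under either further hypothesis, then, there is no such sequence.

If a nonempty subset of $Z$ had no greatest element, or infinitely many, DC would produce such a sequence. Finally, if $Z\subseteq2^{\N}$, list its elements by decreasing likelihood and break ties lexicographically. In this linear order every nonempty subset has a first element.
\end{proof}

We turn to the example. First we give conditions under which a family of probabilities produces preferences satisfying the axioms. Countable unions play no role in this step.

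\begin{lemma}[layers]\label{layers}
Let $J$ be well-ordered. For $j\in J$, let $P_j$ be a convex-valued probability on an algebra $\Sigma$, and let $E_j\in\Sigma$. Suppose that
\begin{itemize}
\item[(L1)] $P_j(E_j)=1$, and $P_i(E_j)=0$ for $i<j$;
\item[(L2)] every nonempty event $A$ has $P_j(A)>0$ for some $j$.
\end{itemize}
Let $\ell(A)$ be the least $j$ with $P_j(A)>0$, and let $u_j:O\to\mathbb{R}$ be nonconstant functions that rank $O$ alike. Let $\succsim_A$ be represented by $\int_Au_{\ell(A)}(f)\,dP_{\ell(A)}$, and let $\succsim_\emptyset$ be total indifference. Let $\succsim$ compare the numbers $V_j(f)=\int u_j(f)\,dP_j$ lexicographically. Then the eight axioms hold, and the classes are the sets $\{A:\ell(A)=j\}$, $j\in J$.
\end{lemma}

\begin{proof}
All the relations are weak orders; for $\succsim$ this is because $J$ is well-ordered. Note that $\ell(E_j)=j$ and $\ell(A\cup B)=\min(\ell(A),\ell(B))$.

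Let $B\subseteq A\neq\emptyset$ and $j=\ell(A)$. If $P_j(B)=0$, then $\ell(A\sm B)=j$ and the integrals over $A$ and $A\sm B$ agree, so $B$ is null at $A$. If $P_j(B)>0$, then $b_B$ is strictly better than $b_\emptyset$ at $A$ but not at $A\sm B$, so $B$ is non null at $A$. This identifies the classes.

Axioms \ax1, \ax3, \ax4 and \ax5 are immediate. For \ax2, split the integral over $A$ into its parts over $B$ and $A\sm B$. Each of these events either has $P_j$-measure zero and contributes nothing, or has level $j$, in which case its contribution represents its own preference. For \ax6, cut $A$ into $n$ events of equal $P_j$-measure. Only finitely many outcomes are involved, so changing an act on one piece changes its integral by $O(1/n)$.

Let $\mathcal{E}=\{E\neq\emptyset:P_{\ell(E)}(E)=1\}$. For $E\in\mathcal{E}$, $V_{\ell(E)}$ represents $\succsim_E$. A nonempty $B$ is non null at $B\cup E_{\ell(B)}\in\mathcal{E}$, so only the empty event meets the hypothesis of $SE$(i), and it is null everywhere. For $SE$(ii), let $E\in\mathcal{E}$ and $E\subseteq A$. If $\ell(A)<\ell(E)$, then $E$ is null at $A$. If $\ell(A)=\ell(E)$, then $\succsim_A$ is $\succsim_E$.

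For \ax0, suppose $f\succsim g$ and $g\succ_Ef$, with $E\in\mathcal{E}$. The first $i$ with $V_i(f)\neq V_i(g)$ satisfies $i<\ell(E)$ and $V_i(f)>V_i(g)$, so $E'=E\cup E_i$ is as required. Suppose instead that $g\succ f$, with first difference at $i$. Then $g\succ_{E_i}f$. Every $E'\in\mathcal{E}$ containing $E_i$ has $\ell(E')\leq i$, so $f\succ_{E'}g$ fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
Let $S$ be the set of finite sequences from $\omega_1\times X$, including the empty sequence, and let $J=S\times\omega_1$. Fix a well-ordering of $\omega_1\times X$. Order the pairs $(s,\gamma)\in J$ first by the length of $s$ and then lexicographically. This is a well-ordering, and the cardinalities are as stated.

For $A\subseteq S$ and $j=(s,\gamma)$, define the section
\[
A^j=\{x\in X:s^\frown(\gamma,x)\in A\},
\]
where $s^\frown(\gamma,x)$ is $s$ with one term appended. Let $\Sigma$ consist of the sets $A$ such that
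\begin{itemize}
\item[(S1)] $A^j\in\mathcal{A}$ for every $j\in J$;
\item[(S2)] for each $s\in S$ and all but countably many $\gamma<\omega_1$, the section $A^{(s,\gamma)}$ is $X$ if $s\in A$, and is empty if $s\notin A$.
\end{itemize}
Sections commute with complements and unions, and countably many countable exceptional sets have a countable union. So $\Sigma$ is a $\sigma$-algebra, and $P_j(A)=Q(A^j)$ is a probability on it.

For $j=(s,\gamma)$ and $B\in\mathcal{A}$, let $[j,B]$ be the set of sequences that begin with $s^\frown(\gamma,x)$ for some $x\in B$. Its sections are
\begin{equation}\label{sections}
[j,B]^{(t,\eta)}=
\begin{cases}
B&\text{if }(t,\eta)=j,\\
X&\text{if }t\in[j,B],\\
\emptyset&\text{otherwise.}
\end{cases}
\end{equation}
Thus $[j,B]\in\Sigma$. Given $A\in\Sigma$ and $r\in[0,1]$, take $B\subseteq A^j$ with $Q(B)=rQ(A^j)$. Then $P_j(A\cap[j,B])=rP_j(A)$, so $P_j$ is convex-valued.

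Put $E_j=[j,X]$, so that $P_j(E_j)=1$. If $i=(t,\eta)$ precedes $j=(s,\gamma)$, then $t$ is no longer than $s$. Hence $t\notin E_j$, and $P_i(E_j)=0$ by \eqref{sections}. This is (L1). If $s\in A\in\Sigma$, then (S2) gives a $\gamma$ with $P_{(s,\gamma)}(A)=1$. This is (L2). Lemma \ref{layers} now provides the model, and its beliefs are $P_A=P_{\ell(A)}(\,\cdot\mid A)$.

If $Q$ is countably additive, so is every $P_j$, and hence every $P_A$. The converse holds because $B\mapsto[j,B]$ preserves disjoint unions and $P_{E_j}([j,B])=Q(B)$. For fixed $j$, the events $[j,\{x\}]$ with $\{x\}\in\mathcal{A}$ are disjoint and nonempty. Finally, the lexicographic comparison of the families $(P_j(A))_{j\in J}$ is a qualitative probability, and it is regular by (L2).
\end{proof}

\section{Proofs of the Consistency Results}\label{sets}

We use two classical facts, both valid in ZF+DC \cite[8.41 and 8.47]{Kechris}. By the Kuratowski--Ulam theorem, a subset of $2^{\N}\times2^{\N}$ with the Baire property is meager iff comeager many of its vertical sections are meager. By the topological zero-one law, a subset of $2^{\N}$ with the Baire property that is invariant under finite changes is meager or comeager. The first lemma is known \cite{Pincus}; we need it in the following form.

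\begin{lemma}\label{diffuse}
If $\mu$ is diffuse, then for some rational $q$ the set $\{I\subseteq\N:\mu(I)<q\}$ lacks the Baire property.
\end{lemma}

\begin{proof}
Otherwise each of these sets is meager or comeager, so $\mu$ equals a constant $c$ on a comeager set $D$. For $k\in\{2,3\}$ and $i<k$, the map $w\mapsto w^{-1}(i)$ from $k^{\N}$ to $2^{\N}$ is continuous and open, so the preimage of $D$ is comeager. Hence $\N$ can be partitioned into $k$ members of $D$. This gives both $2c=1$ and $3c=1$.
\end{proof}

\begin{lemma}\label{wellordered}
If (W) holds, some set of reals lacks the Baire property.
\end{lemma}

\begin{proof}
Let $\{x_\alpha:\alpha<\theta\}$ be non null, and let $K\subseteq2^{\N}$ be a meager set of measure one. With addition modulo two, each translate $y+K$ contains some $x_\alpha$. So the meager sets $K_\alpha=x_\alpha+K$ cover $2^{\N}$.

Let $\beta\leq\theta$ be least such that $Z=\bigcup_{\alpha<\beta}K_\alpha$ is not meager. For $z\in Z$, let $\rho(z)$ be the least $\alpha$ with $z\in K_\alpha$. By the minimality of $\beta$, all vertical sections of
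\[
R=\{(y,z)\in Z\times Z:\rho(z)\leq\rho(y)\}
\]
are meager. If $R$ had the Baire property, it would be meager, and so would its transpose. Their union $Z\times Z$ would then be meager, which is impossible because $Z$ is not. Since $2^{\N}\times2^{\N}$ is homeomorphic to $2^{\N}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{baire}]
The first assertion follows from Theorem \ref{main} and Lemmas \ref{diffuse} and \ref{wellordered}. Shelah \cite{Shelah} proved that if ZF is consistent, so is ZF+DC with the statement that every set of reals has the Baire property. In that theory there is no model. In ZFC, which is also consistent if ZF is, (W) holds and there is a model.
\end{proof}

\begin{proof}[Proof of Theorem \ref{separation}]
Let $V$ be the universe of ZFC obtained by the L\'evy collapse of an inaccessible cardinal to $\omega_1$. Solovay \cite{Solovay} proved that in $V$ every set of reals definable from a countable sequence of ordinals has the Baire property. By Lemma \ref{diffuse}, no diffuse probability is so definable in $V$.

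(i) Force over the $L(\mathbb{R})$ of $V$ with the infinite subsets of $\N$ modulo finite sets. This adds a free ultrafilter $\mathcal{U}$ on $\N$, and $L(\mathbb{R})[\mathcal{U}]$ satisfies ZF+DC. Di Prisco and Todorcevic \cite{DT} proved that every uncountable set of reals there contains a perfect set. The ultrafilter gives (M). An uncountable well-orderable set of reals would contain a perfect set, and so would well-order the reals. One could then construct a Bernstein set, which is uncountable and has no perfect subset. So (W) fails.

(ii) Let $\mathbb{B}$ be the measure algebra of $(2^{\N})^{\omega_1}$ in $V$, with product measure $m$. Force with $\mathbb{B}$, obtaining random reals $\vec r=(r_\alpha)_{\alpha<\omega_1}$. Let $N$ be the class of sets that are hereditarily definable in $V[\vec r\,]$ from $\vec r$ and a countable sequence of ordinals. As in \cite{Solovay}, $N$ is a transitive class satisfying ZF. It is closed under countable sequences, since countably many parameters can be merged into one, and so it satisfies DC. It contains $\vec r$ and all reals of $V[\vec r\,]$.

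Every Borel null set of $V[\vec r\,]$ has a code in $V[(r_\alpha)_{\alpha<\beta}]$ for some countable $\beta$, and $r_\beta$ is random over that extension. Hence $\{r_\alpha:\alpha<\omega_1\}$ is not null, and (W) holds in $N$.

Suppose (M) holds in $N$. Then there are a formula $\varphi$, a name $\dot s$ for a countable sequence of ordinals, and a nonzero $e\in\mathbb{B}$ forcing that $\varphi$ defines a diffuse probability $\dot\mu$ from $\vec r$ and $\dot s$. By the countable chain condition, we may take $\dot s$ to be specified by countably many ordinals and countably many elements of $\mathbb{B}$. Each element of $\mathbb{B}$ is specified by a countable list of coordinates and a Borel code. So $e$ and $\dot s$ are definable in $V$ from one countable sequence of ordinals. The algebra $\mathbb{B}$ and the canonical name for $\vec r$ are definable without parameters.

Work in $V$. For $I\subseteq\N$, the name $\dot\mu(\check I)$ is represented below $e$ by a measurable function $h_I$ with values in $[0,1]$, unique up to null sets. Almost everywhere on $e$ we have $h_{\N}=1$, $h_I=0$ for each finite $I$, and $h_{I\cup I'}=h_I+h_{I'}$ for each disjoint pair $I,I'$. Therefore
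\[
\nu(I)=\frac{1}{m(e)}\int_eh_I\,dm
\]
is a diffuse probability in $V$. The forcing relation for a fixed formula is definable, so $\nu$ is definable from $e$ and $\dot s$, and hence from a countable sequence of ordinals. This contradicts the first paragraph. So (M) fails in $N$.

The statements about models follow from Theorem \ref{additive}. For the last one, a well-ordering of the reals would give a free ultrafilter on $\N$, and with it (M).
\end{proof}

\end{document}
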